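\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\bz}{\beta^0}
\newcommand{\one}{\bm 1}

\begin{document}

\begin{center}
{\bf\Large Design-Assisted Elimination of Incidental Parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small
\noindent{\bf Abstract}
We study nonlinear regression with $m$ clusters of fixed size. Each cluster has its own unknown covariate mean, covariate covariance and outcome mechanism, and these may depend on one another arbitrarily. The clusters share only an index direction. We show that if the covariates are elliptical within clusters, then three units per cluster suffice to eliminate every cluster-specific quantity exactly, in any dimension $p$. This yields a linear-time estimator of an $s$-sparse direction with the minimax squared error $s\log(ep/s)/m$, and asymptotically valid confidence intervals. With two units the direction need not be identified. Under arbitrarily small departures from ellipticity, the cube-root rate cannot be beaten by more than a logarithmic factor. For the probit model with cluster effects and Gaussian covariates we find the exact thresholds: root-$m$ estimation is possible for the direction, the full slope and the average partial effect if and only if the clusters have at least three, four and seven units, respectively.
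\end{quotation}

\section{Introduction}
Regression with cluster effects is traditionally analyzed conditionally on the covariates. When clusters are small and the effects are unrestricted, this leads to the incidental parameter problem (Neyman and Scott, 1948). The effects can be differenced out of linear and logistic models, but such cases are exceptional (Bonhomme, 2012). For binary outcomes with two units per cluster, Chamberlain (2010) showed that root-$m$ estimation requires logistic errors. Larger clusters admit certain generalized logistic errors (Davezies et al., 2023), a family that does not contain the normal law. Maximum score methods need no link function but converge more slowly (Manski, 1987; Kim and Pollard, 1990; Horowitz, 1992). Average effects are in general only partially identified (Chernozhukov et al., 2013), and recent corrections for them let the cluster size grow (Beyhum et al., 2026).

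Ye et al.\ (2026a) argue that the covariate distribution should be used to correct for latent effects. They approximate the latent effect by features of the design, such as cluster means and covariances, and add these to a sparse regression. Their error bound is the usual sparse rate plus the approximation error. With clusters of fixed size that error need not vanish, and in nonlinear models the estimator then targets a working parameter instead of the structural one (Ye et al., 2026b). This leaves a basic question open. Can the design distribution remove the incidental parameter problem altogether, and how large must the clusters be for it to do so?

Two lines of work are closest. The first restricts how the effects depend on the covariates, through cluster means (Mundlak, 1978), an index restriction (Lee, 1999), a special regressor (Honor\'e and Lewbel, 2002), exchangeability (Altonji and Matzkin, 2005), or a sufficient statistic of the within-cluster covariate distribution (Arkhangelsky and Imbens, 2024). We share the premise of the last paper, that confounding acts through this distribution. Here, however, it has at least $p(p+3)/2$ unknown parameters per cluster, and only a few draws from it are seen. The second line shows that, under elliptical covariates, a misspecified fit recovers the index up to scale (Brillinger, 1983; Ruud, 1983; Li and Duan, 1989; Plan and Vershynin, 2016). Proposition 1 of Ye et al.\ (2026a) is of this kind. The argument extends to groups that share a covariance matrix (Chiaromonte et al., 2002). It fails when the covariance varies with the latent effect and cannot be estimated within a cluster.

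In this paper, we give an estimating function that is exactly unbiased whatever the cluster-specific means, covariances and outcome mechanisms. Its expectation has a closed form at every trial value, which gives global identification and a globally convergent algorithm. We obtain the oracle sparse rate with no approximation term (Theorem \ref{thm1}) and standard errors for the structural parameter (Theorem \ref{thm2}). Neither the third unit nor the design restriction can be dropped (Theorem \ref{thm3}). Finally, for the probit model with Gaussian covariates, we determine exactly which cluster sizes permit root-$m$ estimation of the direction, the slope and the average partial effect (Theorem \ref{thm4}).

\section{Design-assisted elimination}\label{sec:method}
\subsection{Notations}
We observe independent and identically distributed clusters $(Y_i,X_i,W_i)$, $i=1,\ldots,m$, each with $n$ units. Here $Y_i\in\R^n$, the matrix $X_i\in\R^{n\times p}$ has rows $X_{ij}^\top$, and $p\ge2$. The matrix $W_i\in\R^{n\times q}$ has rank $q$ and contains control variables. Unless stated otherwise it is the column of ones, $W_i=\one$. Let $P_i$ project onto the orthogonal complement of its columns. All latent features of cluster $i$ are collected, together with $W_i$, in a variable $V_i$ of arbitrary dimension.

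The structural parameter $\bz$ is a unit vector with at most $s$ nonzero entries. We write $z_{ij}=X_{ij}^\top\bz$ and
\[
r_m=s\log(ep/s)/m .
\]
The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_{(k)}$ is the Euclidean norm of the $k$ entries of $x$ that are largest in absolute value. The map $\mathcal T_k$ keeps these entries and sets the others to zero. We put $\mathcal N(x)=x/\|x\|$ and $\mathcal N(0)=e_1$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may depend on $n$ and on the constants in the stated conditions, but not on $m$, $p$ or $s$.

\subsection{Model and estimator}
The outcomes depend on the covariates only through the indices of the cluster:
\begin{equation}\label{index}
Y_i\indep X_i\mid (X_i\bz,V_i).
\end{equation}
No link function, additivity, stationarity or independence across units is assumed. The design satisfies
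\begin{equation}\label{design}
X_i=W_i\Gamma_i+Z_i\Sigma_i^{1/2},\qquad
Z_iO\overset{d}{=}Z_i\ \text{ given }V_i\ \text{ for every orthogonal }O\in\R^{p\times p},
\end{equation}
where $\Gamma_i$ and $\Sigma_i\succ0$ are unknown functions of $V_i$. In the leading case the rows $X_{ij}$ are independent $N(\mu_i,\Sigma_i)$ vectors given $V_i$. Latent effects may then be related to $(\mu_i,\Sigma_i)$ in any way, but not to the individual draws from this distribution. This is the restriction that a conditional analysis does not use.

Define the within-cluster summaries $S_i=X_i^\top P_iX_i$ and $g_i=X_i^\top P_iY_i$, and the estimating function
\begin{equation}\label{psi}
\psi_i(b)=(b^\top S_ib)\,g_i-(b^\top g_i)\,S_ib,\qquad b\in\R^p .
\end{equation}
Up to a scalar weight, this is the cross-product of $X_i$ with the residual from regressing $Y_i$ on $W_i$ and the trial index $X_ib$ inside the cluster. It vanishes identically if $n\le q+1$, so with $W_i=\one$ three units are needed. Proposition \ref{prop1} below shows that, for a scalar $c_i$ depending on $V_i$ but not on $b$,
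\begin{equation}\label{key}
\E\{\psi_i(b)\mid V_i\}=c_i\{(b^\top\Sigma_ib)\Sigma_i-\Sigma_ibb^\top\Sigma_i\}\bz .
\end{equation}
The matrix in braces is positive semidefinite, and its null space is spanned by $b$ in every cluster. Averaging over clusters therefore keeps $\bz$ as a root. We write
\[
A(b)=\E\big[c_i\{(b^\top\Sigma_ib)\Sigma_i-\Sigma_ibb^\top\Sigma_i\}\big],
\]
so that $\E\psi_i(b)=A(b)\bz$ and $A(b)b=0$.

To estimate $\bz$, take disjoint batches of clusters $I_0,\ldots,I_L$. Let $\hat\psi_t(b)$ be the average of $\psi_i(b)$ over $I_t$ after each coordinate is clipped at $\pm\{|I_t|/\log(ep/s)\}^{1/2}$. Put
\begin{equation}\label{alg}
b^{(0)}=\mathcal N\mathcal T_k\{\hat\psi_0(e_1)+\hat\psi_0(e_2)\},\qquad
b^{(t)}=\mathcal N\mathcal T_k\{b^{(t-1)}+\kappa_1^{-1}\hat\psi_t(b^{(t-1)})\},
\end{equation}
and $\hat\beta=b^{(L)}$. The tuning parameters are specified in Section \ref{sec:implement}. Thresholding and renormalizing in this way is borrowed from the truncated power method (Yuan and Zhang, 2013).

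\subsection{Special examples}\label{subsec:exp}
The scalar $c_i$ measures the association between index and outcome in cluster $i$. The formulas below are derived in Section \ref{app:prop}.

{\it Generalized linear and frailty models.}
Suppose that, given $V_i$, the pairs $(X_{ij},Y_{ij})$ are independent and identically distributed, and $X_{ij}$ is elliptical with covariance $\Sigma_i$. Then
\begin{equation}\label{cstatic}
c_i=(n-1)(n-2)\,\Cov(z_{ij},Y_{ij}\mid V_i)/\Var(z_{ij}\mid V_i).
\end{equation}
Thus $c_i\ge0$ whenever the mean outcome is nondecreasing in the index. This covers binary, count, censored and duration outcomes, with a different unknown link in each cluster. By contrast, least squares augmented with cluster means has a population target proportional to $(\E\Sigma_i)^{-1}\E(c_i\Sigma_i)\bz$. If $c_i$ and $\Sigma_i$ are correlated, this vector can have the wrong support.

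{\it Dynamic binary outcomes.}
Let the rows be independent $N(\mu_i,\Sigma_i)$ given $V_i$, and let
\[
Y_{ij}=1\{\lambda_iz_{ij}+\alpha_iY_{i,j-1}+U_{ij}+\varepsilon_{ij}>0\}
\]
with independent standard normal errors. The scale $\lambda_i>0$, the state dependence $\alpha_i$, the initial value $Y_{i0}$ and the time-varying effects $U_{ij}$ all belong to $V_i$. Then $c_i>0$ for every $n\ge3$. For dynamic binary models without a design restriction, the estimators of Honor\'e and Kyriazidou (2000) match covariates across periods and converge more slowly than root-$m$.

{\it Serially dependent covariates.}
Model (\ref{design}) allows the columns of $Z_i$ to be independent $N(0,K_i)$ vectors, with an unknown cluster-specific correlation matrix $K_i$. If $\E(Y_{ij}\mid X_i,V_i)=h_i(z_{ij})$ with $h_i$ Lipschitz, then
\[
c_i=\E\{h_i'(z_{ij})\mid V_i\}\,\big[\{\tr(P_iK_i)\}^2-\tr\{(P_iK_i)^2\}\big].
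\]
This is positive if $h_i$ is increasing, $K_i$ is nonsingular and $n\ge3$.

\section{Theoretical properties}\label{sec:thm}
\subsection{Regularity conditions}
Proofs are given in the supplementary material. We use the following conditions.
\begin{enumerate}
\item[(A1)] (Sparse index) Relation (\ref{index}) holds with $\|\bz\|=1$ and $\|\bz\|_0\le s$.
\item[(A2)] (Design) Relation (\ref{design}) holds.
\item[(A3)] (Moments) The eigenvalues of $\Sigma_i$ lie in $[1/C_0,C_0]$. Moreover, $\E\|P_iY_i\|^{12}\le C_0$ and $\E\|P_iX_iv\|^{12}\le C_0$ for all unit vectors $v$.
\item[(A4)] (Relevance) For some $\kappa_0>0$, $v^\top A(b)v\ge\kappa_0$ for all orthonormal $b,v$.
\end{enumerate}
For orthonormal $b,v$, the Gram determinant $(b^\top\Sigma_ib)(v^\top\Sigma_iv)-(b^\top\Sigma_iv)^2$ lies in $[C_0^{-2},C_0^2]$. Hence (A4) holds with $\kappa_0=\E c_i/C_0^2$ whenever $c_i\ge0$ and $\E c_i>0$, as in the examples above. No condition requires the latent effects to be small, sparse or predictable from the covariates.

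\subsection{Oracle properties}
\begin{proposition}\label{prop1}
Under (A1)--(A3), (I) identity (\ref{key}) holds for every $b$, with $\E|c_i|\le C$; and (II) $\psi_i(\bz)$ has the same law as $-\psi_i(\bz)$.
\end{proposition}

By part (II) and Hoeffding's inequality for random signs, the unit vectors $b$ such that
\[
\Big|\sum_i\psi_{il}(b)\Big|^2\le2\log(2p/\alpha)\sum_i\psi_{il}(b)^2\qquad\text{for all }l\le p
\]
form a confidence region of level at least $1-\alpha$, for every $m$ and $p$.

\begin{theorem}\label{thm1}
Under (A1)--(A4), the estimator (\ref{alg}) satisfies
\[
\text{(I)}\quad\E\|\hat\beta-\bz\|^2\le Cr_m,\qquad\qquad
\text{(II)}\quad\E\|\hat\beta-\bz\|_1\le C\sqrt{sr_m}.
\]
(III) If $s\ge2$ and $r_m\le1$, every estimator has worst-case mean squared error at least $cr_m$, even in a probit model with standard normal covariates and no latent effects.
\end{theorem}

The latent effects therefore cost nothing in rate. When ellipticity fails, the error of the same estimator is governed by a product of two nonlinearities. Given $V_i$, let $R^X_i(z)$ and $R_i^Y(z)$ be the differences between $\E(X_{ij}\mid z_{ij}=z,V_i)$ and $\E(Y_{ij}\mid z_{ij}=z,V_i)$ and their best affine approximations in $z$.

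\begin{corollary}\label{cor1}
Suppose that the pairs $(X_{ij},Y_{ij})$ are independent and identically distributed given $V_i$, with $\Cov(X_{ij}\mid V_i)=\Sigma_i$. Define $c_i$ by (\ref{cstatic}). If (A1), (A3) and (A4) hold, then
\[
\E\|\hat\beta-\bz\|^2\le C(r_m+\rho^2),\qquad
\rho=\E\big\|\E\{R_i^X(z_{ij})R_i^Y(z_{ij})\mid V_i\}\big\|.
\]
\end{corollary}

In particular, $\rho=0$ if each cluster has either an elliptical design or a linear mean outcome. We need not know which.

For inference on $\beta^0_l$, we adapt the debiasing idea of Zhang and Zhang (2014) and van de Geer et al.\ (2014). Split the clusters into three parts of size $m'=\lfloor m/3\rfloor$, and compute $\hat\beta$ on the first. On the second, let $\hat J$ average the Jacobians $-\nabla\psi_i(\hat\beta)$, with entries clipped at $\pm\{m'/\log(ep)\}^{1/2}$, and solve the convex program
\begin{equation}\label{uhat}
\hat u\in\underset{\|u\|\le1/\kappa_0}{\arg\min}\ \big\|\hat J^\top u-(e_l-\hat\beta_l\hat\beta)\big\|_{(2k)}+\sqrt{k\log(p)/m}\,\|u\|_1 .
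\end{equation}
Let $\tilde\beta_l$ and $\hat\sigma^2$ be the sample mean and variance of $\hat\beta_l+\hat u^\top\psi_i(\hat\beta)$ over the third part. Put $u^0=A(\bz)^+e_l$, where $+$ denotes the pseudoinverse.

\begin{theorem}\label{thm2}
Let (A1)--(A4) hold with fixed constants as $m\to\infty$. Suppose that $|\beta_l^0|\le1-c$, that $\E[\{v^\top\psi_i(\bz)\}^2]\ge c$ for all unit $v\perp\bz$, and that $(1+\|u^0\|_1)s\log p=o(\sqrt m)$. Then $\hat\sigma=O_p(1)$ and
\[
\sqrt{m'}\,(\tilde\beta_l-\beta_l^0)/\hat\sigma\ \overset{d}{\longrightarrow}\ N(0,1).
\]
\end{theorem}

For comparison, we now remove first the third unit and then the design restriction.

\begin{theorem}\label{thm3}
\mbox{}
\begin{enumerate}
\item[(I)] For every sufficiently small $\epsilon>0$, there are two models with $n=3$ and conditionally independent Gaussian rows that satisfy (A1)--(A4) with absolute constants, one with $\bz=e_1$ and one with $\bz=e_1\cos\epsilon+e_2\sin\epsilon$, with the following properties. In both, $Y_{i3}=0$ and the other outcomes do not depend on $X_{i3}$. The law of $(X_{i1},X_{i2},Y_{i1},Y_{i2})$ is the same in the two models.
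\item[(II)] Fix $n$, $p=2$ and $\eta\in(0,1/2]$. Consider all models in which, given $V_i$, the pairs $(X_{ij},Y_{ij})$ are independent and identically distributed, the density of $X_{ij}$ relative to $N(0,I)$ lies in $[1-\eta,1+\eta]$, and $Y_{ij}\in\{-1,1\}$ has conditional mean $h_i(z_{ij})$, where $h_i$ is Lipschitz and $1/4\le h_i'(z)\cosh^2z\le1$ almost everywhere. For large $m$, the minimax mean squared error for $\bz$ is at least $cm^{-2/3}/\log m$.
\end{enumerate}
\end{theorem}

In part (I), clusters of size two do not identify even the support of $\bz$. One more covariate vector per cluster, with no outcome attached, brings the problem to the oracle rate. In part (II), the same class with $\eta=0$ and $n\ge3$ has risk $O(1/m)$ by Theorem \ref{thm1}. Design information thus changes the exponent of the rate.

\subsection{Theoretical results on probit models}\label{subsec:probit}
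We now consider
\begin{equation}\label{probit}
Y_{ij}=1\{\lambda X_{ij}^\top\bz+U_i+\varepsilon_{ij}>0\},\qquad
X_{ij}\mid V_i\overset{\rm iid}{\sim}N(\mu_i,\Sigma_i),\qquad V_i=(\mu_i,\Sigma_i,U_i),
\end{equation}
where the $\varepsilon_{ij}$ are independent standard normal variables, independent of $(X_i,V_i)$. Fix $C_1\ge2$. Let $\mathcal P$ contain all such models in which $\bz$ is an $s$-sparse unit vector, $\lambda$ and the eigenvalues of $\Sigma_i$ lie in $[1/C_1,C_1]$, and
\[
\Prob(|U_i+\lambda\mu_i^\top\bz|\le C_1)\ge1/C_1 .
\]
The last condition ensures that outcomes vary in a positive fraction of clusters. The joint law of $(\mu_i,\Sigma_i,U_i)$ is otherwise arbitrary. Let $\tau=\E\{\lambda\phi(\lambda z_{ij}+U_i)\}$, so that $\tau\bz$ is the vector of average partial effects.

\begin{theorem}\label{thm4}
For each target below, let $\mathcal R_m$ be its minimax mean squared error over $\mathcal P$, and let $n^*$ be as shown.
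\begin{center}
\begin{tabular}{lccc}
\hline
Target & direction $\bz$ & slope $\lambda\bz$ & average partial effect $\tau\bz$\\
$n^*$ & $3$ & $4$ & $7$\\
\hline
\end{tabular}
\end{center}
Let $2\le s\le p$.
\begin{enumerate}
\item[(I)] If $n\ge n^*$ and $r_m\le1$, then $cr_m\le\mathcal R_m\le Cr_m$.
\item[(II)] If $n<n^*$ and $s,p$ are fixed, then $m\mathcal R_m\to\infty$.
\end{enumerate}
\end{theorem}

The estimators in part (I) are explicit. For a trial direction $b$, put $t_j=X_{ij}^\top b$ and
\[
d=t_1-t_2,\qquad v=\frac{(t_3-t_4)^2}{2},\qquad
w=\Big(t_1-\frac{t_3+t_4}2\Big)\Big(t_2-\frac{t_3+t_4}2\Big).
\]
With $\bar t$ the mean of $t_2,\ldots,t_7$, define
\begin{equation}\label{NDT}
\begin{aligned}
N_i(b)&=Y_{i1}Y_{i2}\{w(v-d^2/2)-3vd^2/4+v^2/6\},\\
D_i(b)&=Y_{i1}Y_{i2}\{vwd^2/2+v^2d^2/4-v^3/15\},\\
T_i(b)&=3Y_{i1}(t_1-\bar t)\Big/\textstyle\sum_{j=2}^7(t_j-\bar t)^2 .
\end{aligned}
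\end{equation}
We show that $\E\{N_i(\bz)-\lambda^2D_i(\bz)\mid V_i\}=0$ and $\E T_i(\bz)=\tau$. Compute $\hat\beta$ on half of the clusters, and let $\bar N,\bar D,\bar T$ be the averages of (\ref{NDT}) at $b=\hat\beta$ over the other half. We take $\hat\tau=\bar T$, and let $\hat\lambda^2$ be the projection of $\bar N/\bar D$ onto $[C_1^{-2},C_1^2]$, with $\hat\lambda=1$ if $\bar D=0$.

The case $n=2$ of part (II) shows that the obstruction found by Chamberlain (2010) survives the Gaussian design restriction. The thresholds come from the geometry of the design. Given the sample mean and covariance of a cluster, the vector of indices is uniform on a sphere of dimension $n-2$, independently of $U_i$. For $n=2$ this only relabels the units. For $n=3$ it carries first-order information about the direction but none about $\lambda$. A single coordinate on the sphere has finite Fisher information for location only when $n\ge7$.

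\section{Implementation}\label{sec:implement}
\subsection{Choice of the control variables}
Time trends and discrete variables can be placed in $W_i$. They may shift the covariate means with cluster-specific coefficients and may affect the outcome arbitrarily. Each column of $W_i$ costs one unit, since (\ref{psi}) needs $n\ge q+2$.

\subsection{Choice of tuning parameters}
Let $\kappa_1$ be a constant with $\|A(b)\|\le\kappa_1$ for all unit $b$. By Proposition \ref{prop1}, it can be chosen from $C_0$ alone. Set
\[
\gamma=\kappa_0^2/(16\kappa_1^2),\qquad k=\lceil s/\gamma^2\rceil,\qquad
|I_t|=\lfloor m\gamma(1-\gamma)^{L-t}\rfloor,
\]
where $L$ is the least nonnegative integer with $(1-\gamma)^L\le\sqrt{r_m}$. The batch sizes sum to at most $m$. If $k\ge p$ there is no thresholding, and if a batch is empty we put $\hat\beta=e_1$. These constants are chosen for the proof and are conservative.

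\subsection{Iterative algorithm}
Evaluating $\psi_i(b)$ requires only matrix--vector products with $X_i$ and $P_i$. Each cluster enters a single step of (\ref{alg}). For fixed $n$ the total cost is therefore $O(mp)$, and no starting value is needed.

\section{Discussion}
Under a within-cluster design restriction, latent effects can be eliminated without being approximated. The restriction is substantive: it excludes unit-level confounding that violates (\ref{design}), and Theorem \ref{thm3}(II) shows that approximate ellipticity does not preserve the parametric rate. Our results are theoretical, and we have not studied numerical performance.

{\it Rates below the thresholds.}
Theorem \ref{thm4}(II) rules out the parametric rate but does not determine the slower one. The loss may be small, because Gaussian mixtures are very smooth.

{\it Efficiency and adaptation.}
Our estimators are rate optimal, but we do not claim that they attain the semiparametric efficiency bound. Their tuning also uses $s$ and the constants in (A3) and (A4).

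\clearpage
\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\section{Proofs}
We write $\beta$ for $\bz$ and drop the cluster index where possible. From (\ref{psi}),
\begin{equation}\label{moments}
\begin{aligned}
|v^\top\psi(b)|&\le2\|PXb\|^2\,\|PXv\|\,\|PY\|,\\
|v^\top\nabla\psi(b)w|&\le4\|PXb\|\,\|PXv\|\,\|PXw\|\,\|PY\| .
\end{aligned}
\end{equation}
By (A3) and H\"older's inequality, both quantities have bounded third moments, uniformly over unit vectors $b,v,w$.

\subsection{Proof of Proposition 1}\label{app:prop}
Condition on $V$, and put $\sigma=\|\Sigma^{1/2}\beta\|$, $\theta=\Sigma^{1/2}\beta/\sigma$ and $u=PZ\theta$. Let $\mathcal F$ be generated by $(V,Z\theta,Y)$. By (A1), the law of $Z$ given $\mathcal F$ is its law given $(V,Z\theta)$. By (A2), this law is invariant under $Z\mapsto ZO$ whenever $O\theta=\theta$. Apply sign changes and permutations to an orthonormal basis of $\theta^\perp$. It follows that the vectors $PZa$, $a\perp\theta$, have vanishing joint conditional moments of odd order, and that
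\[
\E\{(PZa)(PZa')^\top\mid\mathcal F\}=(a^\top a')R\qquad(a,a'\perp\theta)
\]
for a positive semidefinite matrix $R=PRP$ that does not depend on $a,a'$.

Write $\Sigma^{1/2}b=a_0\theta+a$ and $\Sigma^{1/2}v=a_0'\theta+a'$ with $a,a'\perp\theta$. Then $x=PXb=a_0u+PZa$ and $x'=PXv=a_0'u+PZa'$, and
\[
v^\top\psi(b)=\|x\|^2(x'^\top Y)-(x^\top Y)(x^\top x').
\]
Expanding the two terms gives
\begin{align*}
\E\{\|x\|^2x'^\top Y\mid\mathcal F\}
&=a_0'\,u^\top Y\,(a_0^2\|u\|^2+\|a\|^2\tr R)+2a_0(a^\top a')\,u^\top RY,\\
\E\{(x^\top Y)(x^\top x')\mid\mathcal F\}
&=a_0\,u^\top Y\,(a_0a_0'\|u\|^2+a^\top a'\,\tr R)+(a_0\,a^\top a'+a_0'\|a\|^2)\,u^\top RY .
\end{align*}
Their difference is $(a_0'\|a\|^2-a_0a^\top a')\,u^\top\{(\tr R)I-R\}Y$. Also,
\[
\sigma(a_0'\|a\|^2-a_0a^\top a')=(b^\top\Sigma b)(v^\top\Sigma\beta)-(v^\top\Sigma b)(b^\top\Sigma\beta).
\]
Hence (\ref{key}) holds with
\begin{equation}\label{cgeneral}
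c_i=\sigma^{-1}\E\big[u^\top\{(\tr R)I-R\}Y\mid V\big].
\end{equation}
Since $\tr R=\E(\|PZa\|^2\mid\mathcal F)$ for unit $a\perp\theta$, we have $\E|c_i|\le C\,\E(\|u\|\|PZa\|^2\|PY\|)$. Given $V$, the law of $PZa$ is the same for all unit $a$, so (A3) bounds this expectation. This proves (I).

For (II), note that $\psi(\beta)=\sigma^2\Sigma^{1/2}Z^\top P\{\|u\|^2Y-(u^\top Y)u\}$. The vector following $\Sigma^{1/2}$ is orthogonal to $\theta$. The map $Z\mapsto Z(2\theta\theta^\top-I)$ preserves the conditional law given $\mathcal F$ and changes the sign of this vector.

{\it The examples.}
Formula (\ref{cstatic}) follows from (\ref{andreief}) below. If the columns of $Z$ are independent $N(0,K)$, then $R=PKP$. Stein's identity gives $\E(Yu^\top\mid V)=\sigma DKP$, where $D_{jk}$ is the conditional mean, given $V$, of $\partial\E(Y_j\mid z,V)/\partial z_k$. Inserting $D=\E(h'\mid V)I$ in (\ref{cgeneral}) gives the third example. For $K=I$ and $W=\one$,
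\begin{equation}\label{cgauss}
c_i=(n-2)\,\E(z^\top PY\mid V)/\sigma^2=(n-2)\,\tr(PD).
\end{equation}
In the dynamic model, $D$ is lower triangular and $D_{kk}>0$. The index $z_k$ affects later outcomes only through the binary variable $Y_k$, so $|D_{jk}|\le D_{kk}$ for $j>k$. Therefore $\tr(PD)\ge\sum_k(k-1)D_{kk}/n>0$.

\subsection{Proof of Theorem 1}\label{app:thm1}
For use in Corollary \ref{cor1}, we allow $\|\E\psi(b)-A(b)\beta\|\le\rho_0$ for unit $b$, and prove the bound $C(r_m+\rho_0^2)$. In the theorem, $\rho_0=0$. The loss is at most $4$, so we may assume that $r_m$ and $\rho_0$ are below a small constant. Since $m\ge1/r_m$, we then have $|I_t|\ge m\gamma(1-\gamma)^{L-t}/2$ for all $t$.

{\it Stochastic error.}
Consider the average of $N$ independent copies of a variable with bounded second moment, clipped at $\pm\sqrt{N/B}$ with $B\ge1$. Clipping causes a bias of at most $C\sqrt{B/N}$. Bernstein's inequality therefore gives
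\begin{equation}\label{clip}
\Prob\big(|\text{error}|>Cx\sqrt{B/N}\big)\le2e^{-xB},\qquad x\ge1 .
\end{equation}
Apply this to the coordinates of $\hat\psi_t(b^{(t-1)})$, conditionally on earlier batches, with $B=\log(ep/s)$. Let $\zeta_l$ be the absolute error in coordinate $l$ divided by $C\sqrt{B/|I_t|}$. Then $\E\sum_l\zeta_l^41\{\zeta_l>1\}\le Cpe^{-B}\le Cs$. By the Cauchy--Schwarz inequality,
\[
\E\|\zeta\|_{(2k)}^4\le2k\Big(2k+\E\sum_l\zeta_l^41\{\zeta_l>1\}\Big)\le Cs^2 .
\]
Put $\Delta_t=\|\hat\psi_t(b^{(t-1)})-A(b^{(t-1)})\beta\|_{(2k)}$, and define $\Delta_0$ in the same way for the sum in the initial step. We have shown that $\Delta_t\le\Delta_t'+2\rho_0$, where
\begin{equation}\label{noise}
\E(\Delta_t')^4\le Cr_m^2(1-\gamma)^{-2(L-t)} .
\end{equation}
By Markov's inequality, the event $\mathcal E=\{\max_t\Delta_t\le\gamma\kappa_1/4\}$ fails with probability at most $Cr_m^2(1-\gamma)^{-2L}\le Cr_m$. We work on $\mathcal E$.

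{\it Thresholding.}
Let $\mathcal M$ be the support of $\beta$, and let $\mathcal K$ be the set of coordinates of $x$ kept by $\mathcal T_k$. We have $|\mathcal M\setminus\mathcal K|\le(s/k)|\mathcal K\setminus\mathcal M|$, and every entry kept is at least as large as every entry dropped. Thus $\|x_{\mathcal M\setminus\mathcal K}\|\le\gamma\|x_{\mathcal K\setminus\mathcal M}\|$, which implies
\begin{equation}\label{threshold}
\beta^\top\mathcal T_kx\ge\beta^\top x-\gamma\|\mathcal T_kx\|,\qquad
\|\mathcal T_kx-\beta\|\le(1+\gamma)\|x-\beta\|_{(2k)} .
\end{equation}

{\it Initial step.}
Let $x=\hat\psi_0(e_1)+\hat\psi_0(e_2)$. By (A4), $\beta^\top A(e_j)\beta\ge\kappa_0(1-\beta_j^2)$. Hence $\beta^\top x\ge\kappa_0-\Delta_0\ge3\kappa_0/4$, while $\|\mathcal T_kx\|\le2\kappa_1+\Delta_0\le3\kappa_1$. By (\ref{threshold}),
\[
\beta^\top b^{(0)}\ge\kappa_0/(4\kappa_1)-\gamma\ge\kappa_0/(8\kappa_1)=:\omega_0 .
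\]

{\it Contraction.}
Let $d_t$ be the sine of the angle between $b^{(t)}$ and $\beta$, and let $\bar d=(1-\omega_0^2)^{1/2}\ge1/2$. Suppose that $b=b^{(t-1)}$ satisfies $\omega=\beta^\top b\ge\omega_0$. Put $e=\beta-\omega b$, so that $e\perp b$, $\|e\|=d_{t-1}\le\bar d$ and $A(b)\beta=A(b)e$. For $x=b+\hat\psi_t(b)/\kappa_1$,
\[
\omega x-\beta=-\{I-\omega A(b)/\kappa_1\}e+\omega\{\hat\psi_t(b)-A(b)\beta\}/\kappa_1 .
\]
The symmetric matrix $A(b)$ preserves $b^\perp$ and has spectrum in $[\kappa_0,\kappa_1]$ there. Also $\omega\kappa_0/\kappa_1\ge2\gamma$. Applying (\ref{threshold}) to $\omega x$ gives
\[
\|\omega\mathcal T_kx-\beta\|\le(1+\gamma)\{(1-2\gamma)d_{t-1}+\Delta_t/\kappa_1\}
\le(1-\gamma)d_{t-1}+2\Delta_t/\kappa_1\le\bar d .
\]
A vector within distance $d<1$ of $\beta$ makes an acute angle with $\beta$ whose sine is at most $d$. Thus $\beta^\top b^{(t)}\ge\omega_0$ and $d_t\le(1-\gamma)d_{t-1}+2\Delta_t/\kappa_1$. By induction,
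\[
\|\hat\beta-\beta\|\le\sqrt2\,d_L\le C\sqrt{r_m}+C\sum_{t=1}^L(1-\gamma)^{L-t}\Delta_t .
\]
By (\ref{noise}) and Minkowski's inequality, the right side has $L^2$ norm at most $C(\sqrt{r_m}+\rho_0)$. Adding the contribution of $\mathcal E^c$ proves (I). Part (II) follows because $\hat\beta-\beta$ has at most $2k$ nonzero entries.

{\it Lower bound.}
The Varshamov--Gilbert bound and its sparse version give $M\ge2$ unit vectors $v\perp e_1$ that are $(s-1)$-sparse and $c$-separated, with $\log M\ge cs\log(ep/s)$. Take $\beta_v=(1-\delta^2)^{1/2}e_1+\delta v$ in (\ref{probit}), with $\lambda=1$, $\mu_i=0$, $\Sigma_i=I$ and $U_i=0$. The outcomes are functions of those in a Gaussian linear model, so the pairwise Kullback--Leibler divergences are at most $2mn\delta^2$. This is at most $(\log M)/2$ for $\delta^2=cr_m$. Under this condition, Birg\'e's form of Fano's inequality (Massart, 2007, Corollary 2.18) states that every test has maximal error probability at least $1/(2e+1)$. This proves (III).

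\subsection{Proof of Corollary 1}
By a Schur complement, $n\,v^\top\psi(b)$ is the determinant of the $3\times3$ matrix $(\one,Xb,Xv)^\top(\one,Xb,Y)$. The Cauchy--Binet formula expands it over the $\binom n3$ triples of units. By independence, each term has conditional mean $3!$ times the determinant of the corresponding population moment matrix. Hence, with $\xi=\Cov(X_j,Y_j\mid V)$,
\begin{equation}\label{andreief}
\E\{\psi(b)\mid V\}=(n-1)(n-2)\{(b^\top\Sigma b)\xi-(b^\top\xi)\Sigma b\}.
\end{equation}
By (A1), and because $R^X$ is orthogonal to affine functions of $z_j$,
\[
\xi-\frac{\Cov(z_j,Y_j\mid V)}{\Var(z_j\mid V)}\Sigma\beta
=\E\{R^X(z_j)Y_j\mid V\}=\E\{R^X(z_j)R^Y(z_j)\mid V\}.
\]
Condition (A3) again gives $\E|c_i|\le C$. Section \ref{app:thm1} now applies with $\rho_0=C\rho$.

\subsection{Proof of Theorem 2}
Write $b=\hat\beta$, $M(b)=A(b)\beta$ and $J(b)=-\nabla M(b)$. The map $M$ is homogeneous quadratic, so $J$ is linear, and $\|J(x)\|\le C\|x\|$ by (\ref{moments}). Since $M(b)=A(b)(\beta-b)$, we have $J(\beta)=A(\beta)$. By (A4), $A(\beta)u^0=e_l-\beta_l\beta$ and $\|u^0\|\le1/\kappa_0$.

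Theorem \ref{thm1} gives $\|b-\beta\|=O_p(\sqrt{r_m})$. By (\ref{clip}), the largest entry of $\hat J-J(b)$ is $O_p\{\sqrt{\log(p)/m}\}$. The objective in (\ref{uhat}) at $u^0$ is therefore $O_p(\epsilon_m)$, where $\epsilon_m=(1+\|u^0\|_1)\sqrt{s\log(p)/m}$. The same holds at $\hat u$. The penalty controls the cost of replacing $\hat J$ by $J(b)$, so
\begin{equation}\label{dual}
\|J(b)^\top\hat u-(e_l-b_lb)\|_{(2k)}=O_p(\epsilon_m).
\end{equation}
Next, $0=M(\beta)=M(b)-J(b)(\beta-b)+M(\beta-b)$. The vector $\beta-b$ is $2k$-sparse, and $b^\top(\beta-b)=-\|\beta-b\|^2/2$. Thus
\[
b_l+\hat u^\top M(b)-\beta_l=O_p(\epsilon_m\sqrt{r_m}+r_m)=o_p(m^{-1/2}).
\]
Coordinate $l$ of (\ref{dual}) gives $\{A(\beta)\hat u\}_l=1-\beta_l^2+o_p(1)$. Hence the component of $\hat u$ orthogonal to $\beta$ is bounded away from zero with probability tending to one. We have $\beta^\top\psi(\beta)=0$, and by (\ref{moments}) the conditional $L^2$ norm of $\hat u^\top\{\psi(b)-\psi(\beta)\}$ is $O(\|b-\beta\|)$. Given the first two parts of the sample, the summands $\hat u^\top\psi_i(b)$ are thus independent and identically distributed, with bounded third moments and, with probability tending to one, variance bounded away from zero. The Berry--Esseen theorem and the law of large numbers for $\hat\sigma^2$ complete the proof.

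\subsection{Proof of Theorem 3}
{\it Part (I).}
It suffices to take $p=2$, since independent standard normal coordinates can be appended. Draw $\Lambda=\Sigma^{-1}$ uniformly from the symmetric matrices with $I\preceq\Lambda\preceq4I$. Given $\Lambda$, draw $\mu\sim N(0,(I-\Sigma)/2)$. Then $x=(X_1-X_2)/\sqrt2$ is $N(0,\Lambda^{-1})$ given $\Lambda$, and $(X_1+X_2)/\sqrt2$ is standard normal and independent of $(\Lambda,x)$.

Let $\pi\ge0$ be a smooth nonzero function supported in $\{2I\preceq\Lambda\preceq4I\}$, and let $\partial_B\pi$ be its derivative in the direction of a symmetric matrix $B$. For unit $\beta$ and $\|B\|\le1$, define
\[
G(t;\Lambda)=a(\det\Lambda)^{-1/2}e^{-t^2/2}\{t^3\pi(\Lambda+\beta\beta^\top)+2t\,\partial_B\pi(\Lambda+\beta\beta^\top)\},
\]
where the constant $a>0$ is small enough that $|G|\le1$. Let $Y_1\in\{-1,1\}$ have conditional mean $G(\beta^\top x;\Lambda)$, and put $Y_2=-Y_1$ and $Y_3=0$.

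The law of $x$ does not depend on $(\beta,B)$. The law of the first two units is therefore determined by the product of $\E(Y_1\mid x)$ and the density of $x$. Substitute $\Lambda'=\Lambda+\beta\beta^\top$ and integrate by parts. Up to a fixed constant, this product equals
\[
\{(\beta^\top x)^3+(\beta^\top x)\,x^\top Bx\}\int\pi(\Lambda')e^{-x^\top\Lambda'x/2}\,d\Lambda' .
\]
Let $t$ and $t'$ be the indices of $x$ for the two directions in the theorem. Choose $x^\top Bx=t(t'-t)$ in the first model and $x^\top Bx=t^2-t'^2$ in the second. In both cases the expression in braces is $t^2t'$, so the two laws agree.

Conditions (A1)--(A3) are immediate. By (\ref{cgauss}), $c_i=\sqrt2\,\E\{\beta^\top x\,G(\beta^\top x;\Lambda)\mid\Lambda\}/\sigma^2$. The first term of $G$ makes a nonnegative contribution whose mean is bounded away from zero. The second contributes $O(\|B\|)=O(\epsilon)$ uniformly. Hence (A4) holds for small $\epsilon$.

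{\it Part (II).}
We use correlated random perturbations of the design and the link, in the manner of Robins et al.\ (2009). Let $\beta_\pm=(\sqrt{1-\delta^2},\pm\delta)^\top$, $z_\pm=\beta_\pm^\top x$ and $w_\pm=\mp\delta x_1+\sqrt{1-\delta^2}\,x_2$. Put $h_0=\frac12\tanh$. Since $x_1=\sqrt{1-\delta^2}\,z_\pm\mp\delta w_\pm$,
\begin{equation}\label{taylor}
h_0(x_1)=h_0(z_\pm)\mp\delta w_\pm h_0'(z_\pm)+O\{\delta^2(1+\|x\|^2)\}.
\end{equation}
Set $H=3\sqrt{\log(1/\delta)}$, $\ell=40\delta H/\eta$, $a=\ell/10$ and $\bar w_\pm=w_\pm1\{|w_\pm|\le H\}$. Take $\delta$ small enough that $\ell\le1/2$. With independent random signs $\varsigma_j$, $j\in\mathbb Z$, define
\[
\xi\{(j+t)\ell\}=\varsigma_j\cos(\pi t/2)+\varsigma_{j+1}\sin(\pi t/2),\qquad 0\le t\le1 .
\]
Then $\E\xi(z)=0$, $\E\xi(z)^2=1$, $|\xi|\le2$ and $|\xi'|\le3/\ell$. Values at points that are mutually more than $2\ell$ apart are independent.

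Let $V=(\xi_+,\xi_-)$ consist of two independent copies. Under both hypotheses the design density relative to $N(0,I)$ is $Q$, and under $\beta_\pm$ the link is $h_\pm$, where
\[
Q(x)=1+\frac\delta a\{\bar w_+\xi_+(z_+)+\bar w_-\xi_-(z_-)\},\qquad
h_\pm=h_0\mp a\,h_0'\,\xi_\pm .
\]
The function $Q$ integrates to one, because $\bar w_\pm$ is centered and independent of $z_\pm$ under $N(0,I)$. Also $|Q-1|\le\eta$. Since $|h_0''|\le2h_0'$, we have $|h_\pm'-h_0'|\le h_0'/2$. Finally $|h_\pm|\le3/4$. Both models are therefore in the class.

Use as reference measure $N(0,I)$ times the uniform law on $\{-1,1\}$. After averaging over $V$, a single unit has density
\[
f_\pm(x,y)=1+y\{h_0(z_\pm)\mp\delta\bar w_\pm h_0'(z_\pm)\}.
\]
By (\ref{taylor}) and the choice of $H$, $\int(f_+-f_-)^2\le C\delta^4$. The cluster densities $p_\pm$ are bounded below by $8^{-n}$. Let $\mathcal C$ be the set on which two units have values of $z_+$, or of $z_-$, within $2\ell$ of each other. Off $\mathcal C$, $p_\pm$ is the product of the $f_\pm(x_j,y_j)$. Everywhere, $|p_+-p_-|\le C\ell(1+\sum_j\|x_j\|)$, as is seen by comparing the links at the same $V$. The set $\mathcal C$ is a union of fewer than $n^2$ slabs of width $O(\ell)$, so it contributes $O(\ell^3)$ to $\int(p_+-p_-)^2$. Thus
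\[
\chi^2(p_+,p_-)\le C(\delta^4+\ell^3)\le C\delta^3\log^{3/2}(1/\delta).
\]
For $\delta=cm^{-1/3}(\log m)^{-1/2}$ this is at most $1/(2m)$. Le Cam's two-point bound gives risk at least $c\delta^2$.

\subsection{Proof of Theorem 4(I)}
The lower bounds follow from the submodel used for Theorem \ref{thm1}(III), in which $\lambda$ and $\tau$ are fixed positive constants.

For the upper bounds, condition on $V$ and fix a unit vector $b$. Put
\[
x_j=b^\top(X_j-\mu),\quad\sigma^2=b^\top\Sigma b,\quad
\omega^2=1+\lambda^2\beta^\top\Sigma\beta,\quad
a=-\frac{U+\lambda\mu^\top\beta}{\omega},\quad
\varrho=\frac{\lambda b^\top\Sigma\beta}{\omega}.
\]
Then $Y_j=1\{y_j^*>a\}$, where $y_j^*$ is standard normal and jointly Gaussian with $x_j$, with covariance $\varrho$. Let $H_1(x)=x$, $H_2(x)=x^2-\sigma^2$ and $H_3(x)=x^3-3\sigma^2x$. The conditional mean of $H_k(x_j)$ given $y_j^*$ is $\varrho^k$ times the standard Hermite polynomial of degree $k$ at $y_j^*$. Hence $m_k=\E\{Y_jH_k(x_j)\mid V\}$ satisfies
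\begin{equation}\label{hermite}
m_1=\varrho\phi(a),\qquad m_2=\varrho^2a\phi(a),\qquad m_3=\varrho^3(a^2-1)\phi(a).
\end{equation}
In particular, $m_2^2-m_1m_3=\varrho^2m_1^2$.

{\it Direction.}
By (\ref{cstatic}) and (\ref{hermite}) at $b=\beta$, $c_i=(n-1)(n-2)\lambda\phi(a)/\omega$. For $n\ge3$ this is positive, and its mean is bounded below over $\mathcal P$. Theorem \ref{thm1} applies.

{\it Slope.}
Given $V$, the variables $t_3+t_4$ and $v$ are independent of each other and of the first two units. Conditionally on those units, $w$ has mean $x_1x_2+\sigma^2/2$, and $v,v^2,v^3$ have means $\sigma^2,3\sigma^4,15\sigma^6$. The expression in braces in $N_i(b)$ therefore has conditional mean
\[
F=x_1x_2(\sigma^2-d^2/2)-\sigma^2d^2+\sigma^4
=H_2(x_1)H_2(x_2)-\tfrac12\{H_1(x_1)H_3(x_2)+H_3(x_1)H_1(x_2)\}.
\]
The one in $D_i(b)$ has conditional mean $\sigma^2d^2x_1x_2/2+\sigma^4d^2-\sigma^6=\sigma^4x_1x_2-\sigma^2F$. It follows that
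\[
\E\{N_i(b)\mid V\}=m_1^2\varrho^2,\qquad
\E\{D_i(b)\mid V\}=m_1^2(\sigma^4-\sigma^2\varrho^2).
\]
At $b=\beta$, we have $\varrho^2=\lambda^2\sigma^4/\omega^2$ and $\sigma^4-\sigma^2\varrho^2=\sigma^4/\omega^2$. Both conditional means are Lipschitz in $b$, uniformly in $V$. Thus $|\E\{N_i(b)-\lambda^2D_i(b)\}|\le C\|b-\beta\|$, and $\E D_i(b)\ge c$ when $\|b-\beta\|\le c'$. The variances of $N_i(b)$ and $D_i(b)$ are bounded, since $d,v,w$ involve only differences of the $t_j$. Outside an event of probability at most $Cr_m$, we have $\|\hat\beta-\beta\|\le c'$ and $\bar D\ge c/2$, and then $|\hat\lambda^2-\lambda^2|\le C|\bar N-\lambda^2\bar D|$. Therefore $\E\|\hat\lambda\hat\beta-\lambda\beta\|^2\le Cr_m$.

{\it Average partial effect.}
Given $V$, the denominator of $T_i(b)$ is $\sigma^2\chi_5^2$ and is independent of $(Y_1,t_1,\bar t)$. Both $\E(\chi_5^2)^{-1}$ and $\E(\chi_5^2)^{-2}$ equal $1/3$. Hence $T_i(b)$ has bounded variance, and $\E\{T_i(b)\mid V\}=m_1/\sigma^2$. This is uniformly Lipschitz in $b$. At $b=\beta$ it equals $\lambda\phi(a)/\omega=\E\{\lambda\phi(\lambda z_j+U)\mid V\}$. Therefore $\E\|\hat\tau\hat\beta-\tau\beta\|^2\le Cr_m$.

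\subsection{Proof of Theorem 4(II)}
The following lemma restricts the identities that probit probabilities can satisfy.

\begin{lemma}\label{lem}
Let $\nu_0\in\R$, and let $\nu_k$ be compactly supported finite signed measures on $\R^k$, $1\le k\le n$. Suppose that
\begin{equation}\label{identity}
\nu_0+\sum_{k=1}^n\int\prod_{j=1}^k\Phi(x_j+U)\,d\nu_k(x)=0
\end{equation}
for all $U$ in a set of positive Lebesgue measure. Then $\nu_0=0$, and for each $k\ge1$ the $k$ one-dimensional marginals of $\nu_k$ sum to zero.
\end{lemma}

\noindent{\it Proof.}
The left side is entire in $U$, so it vanishes everywhere. We first show that each term vanishes separately. We have $\Phi(w)=\phi(w)\int_0^\infty e^{wt-t^2/2}dt$, and the integral is bounded on every half-plane $\mathrm{Re}\,w\le C$. The $k$th term is therefore $e^{-kU^2/2}E_k(U)$, where $E_k$ is entire and $|E_k(U)|\le Ce^{C|\mathrm{Re}\,U|}$ for $\mathrm{Re}\,U\le0$.

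Suppose that $k\ge0$ is the smallest index with $E_k\not\equiv0$. By (\ref{identity}), $E_k(U)=O(e^{-U^2/4})$ as $U\to-\infty$. For any $M>0$, the function $e^{-MU}E_k(U)$ is of exponential type in the left half-plane. It is bounded on the negative real axis, and bounded by $C$ on the imaginary axis. The Phragm\'en--Lindel\"of principle in each quadrant shows that it is bounded. The same principle in the half-plane shows that it is bounded by $C$. Letting $M\to\infty$ gives $E_k\equiv0$, a contradiction.

Now fix $k\ge1$, and substitute $\Phi(x_j+U)=1-\Phi(-x_j-U)$ in the vanishing $k$th term. Expanding gives an identity of the form (\ref{identity}) in $-U$. Its term of order one vanishes by what was just proved, so $\sum_j\int\Phi(-x_j-U)\,d\nu_k=0$ for all $U$. Differentiate in $U$ and use the injectivity of Gaussian convolution. \hfill$\square$

\medskip
Since units can be ignored, it suffices to treat $n=n^*-1$. Let $\Pi$ be the uniform law of $V$ on
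\[
\{\|\mu\|\le1/2,\ \|\Sigma-I\|\le1/2,\ |U|\le1/2\},
\]
and take $\lambda\beta=e_1$. Expectations below refer to this model.

{\it Reduction to scores.}
We use the standard information argument for mixture models (van der Vaart, 1991). Let $f(V)$ be bounded with mean zero, and let $\vartheta_t$ be a smooth path of slopes with $\vartheta_0=e_1$. The complete-data model with slope $\vartheta_t$ and latent law $(1+tf)\Pi$ is differentiable in quadratic mean. Its score is $S+f(V)$, where $S$ is the probit score along $\vartheta_t$. This differentiability passes to the observed data, with score $\E\{S+f(V)\mid X,Y\}$ (van der Vaart, 1998, Section 25.5).

Suppose that for every $\epsilon>0$ there is such a path in $\mathcal P$ along which the target moves at unit speed and the observed score has $L^2$ norm at most $\epsilon$. At $t=1/(\epsilon\sqrt m)$, the squared Hellinger distance per cluster is at most $\{1+o(1)\}/(4m)$. Le Cam's two-point bound gives $\liminf m\mathcal R_m\ge c/\epsilon^2$, which proves the claim. It remains to find these paths.

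{\it Reduction to orbits.}
Let $\mathcal O$ be the group of orthogonal $n\times n$ matrices fixing $\one$, acting by $X\mapsto OX$, with Haar probability measure $dO$. The law of $X$ given $V$ is invariant. The orbits are the level sets of the sufficient statistic $(X^\top\one,X^\top X)$.

Let $G(X,Y)$ be square integrable, and write $G=\sum_{B\subseteq\{1,\ldots,n\}}G_B(X)\prod_{j\in B}Y_j$. The observed density is positive and continuous, so each $G_B$ is square integrable on almost every orbit. Suppose that, for a bounded function $\chi$ and almost every $V$,
\begin{equation}\label{unbiased}
\E(G\mid V)=\E\{\chi(z_1+U)\mid V\}.
\end{equation}
For fixed $U$, the sufficient statistic is complete as $(\mu,\Sigma)$ ranges over almost all of an open set, by uniqueness of Laplace transforms. By Fubini's theorem, for almost every $X$ and almost every $|U|\le1/2$,
\begin{equation}\label{orbit}
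\sum_B\int_{\mathcal O}G_B(OX)\prod_{j\in B}\Phi\{(Oz)_j+U\}\,dO=\int_{\mathcal O}\chi\{(Oz)_1+U\}\,dO .
\end{equation}
The left side has the form (\ref{identity}). The measure $\nu_k$ is the sum, over $|B|=k$, of the images of $G_B(OX)\,dO$ under $O\mapsto(Oz)_B$.

For the direction and the slope, we need $\E(S\mid X,Y)$ to lie in the $L^2$ closure of the variables $\E\{f(V)\mid X,Y\}$. Equivalently, we need $\E(GS)=0$ whenever $\E(G\mid V)=0$. For such $G$, (\ref{orbit}) holds with $\chi=0$, and Lemma \ref{lem} applies. Moreover,
\begin{equation}\label{score}
\E(GS\mid X,V)=\sum_BG_B(X)\,\frac{d}{dt}\Big|_{t=0}\prod_{j\in B}\Phi(X_j^\top\vartheta_t+U).
\end{equation}
It suffices to show that (\ref{score}) averages to zero on almost every orbit.

{\it Direction, $n=2$.}
Take $\vartheta_t=e_1\cos t+e_2\sin t$. The group consists of the identity and the exchange of the two units. The left side of (\ref{orbit}) is thus
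\[
a_0+a_1\Phi(z_1+U)+a_2\Phi(z_2+U)+a_{12}\Phi(z_1+U)\Phi(z_2+U),
\]
with coefficients depending on $X$. Almost surely $z_1\ne z_2$, so Lemma \ref{lem} shows that all four coefficients vanish. The orbit average of (\ref{score}) is a linear combination with the same coefficients, and hence vanishes.

{\it Slope, $n=3$.}
Take $\vartheta_t=(1+t)e_1$. The orbit average of (\ref{score}) is $\sum_{k=1}^3\int F_k\,d\nu_k$, where each $F_k$ is a continuous symmetric function of $k$ indices. On an orbit, $z_1+z_2+z_3$ and $z_1^2+z_2^2+z_3^2$ are fixed, so any one index determines the unordered pair of the other two. Consequently,
\[
u_3(z_1)=\tfrac13F_3(z_1,z_2,z_3),\qquad
u_2(z_1)=\tfrac12\{F_2(z_1,z_2)+F_2(z_1,z_3)-F_2(z_2,z_3)\}
\]
are well-defined bounded functions of one variable. On the orbit they satisfy
\[
F_3(z_1,z_2,z_3)=\sum_{j=1}^3u_3(z_j),\qquad F_2(z_1,z_2)=u_2(z_1)+u_2(z_2).
\]
Each $\int F_k\,d\nu_k$ is therefore an integral against the sum of the marginals of $\nu_k$. It vanishes by Lemma \ref{lem}.

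{\it Average partial effect, $n=6$.}
Keep the slope fixed, so that $S=0$. Along the path, $\tau$ has derivative $\E\{f(V)\phi(z_1+U)\}$. Suppose that the required paths do not exist. Then, for all bounded $f$ with mean zero,
\[
|\E\{f(V)\phi(z_1+U)\}|\le C\,\|\E\{f(V)\mid X,Y\}\|_{L^2}.
\]
By the Riesz representation theorem, there is a square integrable $G$ with $\E\{f(V)G\}=\E\{f(V)\phi(z_1+U)\}$ for all such $f$. After a constant is added to $G$, (\ref{unbiased}) holds with $\chi=\phi$.

On almost every orbit, $Oz$ is uniform on a sphere of dimension four. Each coordinate then has a density $\varpi(x)$ proportional to $\{R^2-(x-\bar z)^2\}_+$ for some $R>0$. The right side of (\ref{orbit}) is
\[
\int\phi(x+U)\varpi(x)\,dx=-\int\Phi(x+U)\varpi'(x)\,dx .
\]
Lemma \ref{lem} gives $d\nu_1=-\varpi'\,dx$. On the other hand, by its definition $d\nu_1=g\varpi\,dx$, where $g(x)$ is the sum over $j$ of the conditional means of $G_{\{j\}}(OX)$ given $(Oz)_j=x$. Hence $g\in L^2(\varpi)$, and so $\int\varpi'^2/\varpi<\infty$. But this integral is a positive multiple of $\int_{-1}^1x^2(1-x^2)^{-1}dx=\infty$. This contradiction completes the proof.

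\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Altonji, J.~G. and Matzkin, R.~L. (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. {\it Econometrica}, 73:1053--1102.
\item Arkhangelsky, D. and Imbens, G.~W. (2024). Fixed effects and the generalized Mundlak estimator. {\it Review of Economic Studies}, 91:2545--2571.
\item Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Bonhomme, S. (2012). Functional differencing. {\it Econometrica}, 80:1337--1385.
\item Brillinger, D.~R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In {\it A Festschrift for Erich L.~Lehmann}, pages 97--114. Wadsworth.
\item Chamberlain, G. (2010). Binary response models for panel data: Identification and information. {\it Econometrica}, 78:159--168.
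\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. {\it Econometrica}, 81:535--580.
\item Chiaromonte, F., Cook, R.~D., and Li, B. (2002). Sufficient dimension reduction in regressions with categorical predictors. {\it Annals of Statistics}, 30:475--497.
\item Davezies, L., D'Haultf{\oe}uille, X., and Mugnier, M. (2023). Fixed-effects binary choice models with three or more periods. {\it Quantitative Economics}, 14:1105--1132.
\item Honor\'e, B.~E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. {\it Econometrica}, 68:839--874.
\item Honor\'e, B.~E. and Lewbel, A. (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. {\it Econometrica}, 70:2053--2063.
\item Horowitz, J.~L. (1992). A smoothed maximum score estimator for the binary response model. {\it Econometrica}, 60:505--531.
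\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. {\it Annals of Statistics}, 18:191--219.
\item Lee, M.-J. (1999). A root-$N$ consistent semiparametric estimator for related-effect binary response panel data. {\it Econometrica}, 67:427--433.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\it Annals of Statistics}, 17:1009--1052.
\item Manski, C.~F. (1987). Semiparametric analysis of random effects linear models from binary panel data. {\it Econometrica}, 55:357--362.
\item Massart, P. (2007). {\it Concentration Inequalities and Model Selection}. Springer.
\item Mundlak, Y. (1978). On the pooling of time series and cross section data. {\it Econometrica}, 46:69--85.
\item Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica}, 16:1--32.
\item Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. {\it IEEE Transactions on Information Theory}, 62:1528--1537.
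\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electronic Journal of Statistics}, 3:1305--1321.
\item Ruud, P.~A. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. {\it Econometrica}, 51:225--228.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Annals of Statistics}, 42:1166--1202.
\item van der Vaart, A.~W. (1991). On differentiable functionals. {\it Annals of Statistics}, 19:178--204.
\item van der Vaart, A.~W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Ye, S., Wang, G., Zhang, C., and Liang, Y. (2026a). Design-assisted regression. arXiv:2609.12886.
\item Ye, S., Zhang, C., Chen, Y., Wang, G., and Liang, Y. (2026b). Cluster-induced target shift and synthetic approximation for high-dimensional clustered data. arXiv:2605.24587.
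\item Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. {\it Journal of Machine Learning Research}, 14:899--925.
\item Zhang, C.-H. and Zhang, S.~S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it Journal of the Royal Statistical Society, Series B}, 76:217--242.
\end{list}

\end{document}
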